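# The Boundary of Monotone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far monotonicity can be relaxed before multi-agent learning breaks down. We consider every condition on the Jacobian of a system that survives relabeling agents, adding agents, and superposing interactions. We prove that such a condition makes all regularized systems safe for parallel gradient learners if and only if it implies monotonicity in the $\ell_p$ norm for a single exponent $p\in[1,\infty]$. The same criterion characterizes uniqueness of regularized equilibria and the reduction of regret to a bilinear form. We then classify the complexity of equilibrium computation for every finite family of linear interactions. The problem is in polynomial time if the family is $\ell_p$-monotone or cooperative. In all other cases it is CLS-complete if the family is symmetric and PPAD-complete if it is not. In particular, ordinary monotonicity is maximal: one additional non-monotone interaction suffices to simulate every Lipschitz variational inequality on a cube. It is one of a continuum of maximal conditions, and we identify them all.

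## 0.1 Introduction

A designer who deploys many online learners seldom controls the network they will form. What the designer can control is the kinds of interaction allowed among them. Monotonicity is useful because it can be checked one interaction at a time and then holds for every network built from those interactions. Gemp and Mahadevan [11] based their online monotone optimization (OMO) framework on this property. They argued that monotonicity marks the natural limit of simple, efficient online learning, and they closed by asking whether a more general property also reduces to a bilinear form.

Other sufficient conditions have long been known. Besides monotonicity [18], there is diagonal dominance; Parise and Ozdaglar [16] compare such conditions for network games. Davydov et al. [5] develop monotone operator theory in non-Euclidean norms. The algorithmic side has recently advanced quickly. Fixed points of $\ell_p$-contractions can now be computed in polynomial time for even $p$ [4], for every fixed finite $p$ [8] (see also [21] for $p=1$), and for $p=\infty$ by a result of OpenAI [9]. These works show that particular conditions suffice. They leave open whether unrelated conditions remain to be found, and what happens outside the known ones.

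Our model for an answer is Schaefer's dichotomy theorem [20], which classifies constraint satisfaction problems by the local constraints they allow. For games, Cai and Daskalakis [2] found one hard combination: polymatrix games mixing zero-sum and coordination edges are PPAD-complete. Converse passivity theorems in control [12] and Krivine's theorem on the emergence of $\ell_p$ in Banach spaces [13] are related in spirit. We know of no earlier classification covering all families of interactions.

We make two contributions. The first (Theorem 1) shows that the $\ell_p$-monotone families are the only safe ones. No norm or potential function is assumed; the exponent $p$ is forced by the freedom to compose interactions. The second (Theorem 2) is a complete complexity classification for affine systems. Its $\ell_p$ case uses the algorithms cited above, and the new part is that every non-cooperative family beyond their reach is hard.

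Section 1 collects background. Section 2 introduces the framework and proves Theorem 1. Section 3 gives regret bounds and the complexity classification. Section 4 works through a network example and deduces that each $\ell_p$ class is maximal. Supporting calculations are in the Appendix.

# 1 Technical Background

There are $n$ agents, and agent $i$ chooses $x_i\in[-1,1]$. We write $\mathcal X_n=[-1,1]^n$ and let $\Pi$ be the coordinatewise projection onto $\mathcal X_n$. A map $F:\mathcal X_n\to\mathbb R^n$ gives the agents' marginal losses.

A point $x$ is an *equilibrium* of $F$ if $\langle F(x),u-x\rangle\ge0$ for all $u\in\mathcal X_n$. Equivalently, $x=\Pi(x-\eta F(x))$ for one, and hence every, $\eta>0$. It is an *$\varepsilon$-equilibrium* if $\|x-\Pi(x-F(x))\|_\infty\le\varepsilon$. For $0<w\le1$, a coordinatewise check gives

$$\|x-\Pi(x-wg)\|_\infty\ \ge\ w\,\|x-\Pi(x-g)\|_\infty . \tag{1}$$

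Let $\psi_p(v)_i=\operatorname{sgn}(v_i)|v_i|^{p-1}$. A square matrix $M$ is *$\ell_p$-monotone* (or accretive) if

- for $1<p<\infty$: $\langle Mv,\psi_p(v)\rangle\ge0$ for all $v$;
- for $p=1$: $M_{jj}\ge\sum_{i\ne j}|M_{ij}|$ for every column $j$;
- for $p=\infty$: $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for every row $i$.

The case $p=2$ is ordinary monotonicity. A matrix is *cooperative* if its off-diagonal entries are nonpositive. It is a *P-matrix* if all its principal minors are positive. A P-matrix $A$ has no negative eigenvalue, and $x\mapsto Ax+q$ has exactly one equilibrium for every $q$ [7].

We use four further results.

**(R1)** Fix $p\in[1,\infty]$. Given oracle access to a $\lambda$-contraction $\Phi$ of the cube in the $\ell_p$ norm, a point with $\|x-\Phi(x)\|_\infty\le\delta$ can be found in time polynomial in $n$, $\log(1/\delta)$ and $\log(1/(1-\lambda))$. See [8] for $p<\infty$ and [9, Theorem 4.1] for $p=\infty$.

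**(R2)** Finding an exact equilibrium of a rational affine map is in PPAD [6]. For some constant $\varepsilon>0$, finding an $\varepsilon$-Nash equilibrium of a two-action polymatrix game of degree three with bounded payoffs is PPAD-hard [19].

**(R3)** Finding an exact KKT point of a quadratic function on a cube is CLS-complete [10]. This is the equilibrium problem for $Ax+q$ with $A$ symmetric.

**(R4)** If a homogeneous polynomial $R(a,b)$ is positive on $\{a,b\ge0,\ a+b=1\}$, then all coefficients of $(a+b)^kR(a,b)$ are positive for large $k$ (Pólya [17]).

# 2 New Framework

A *language* $\Gamma$ is any set of real square matrices, possibly of different sizes. Its members are the permitted interactions. To *place* a $k\times k$ matrix $M$ on distinct agents $a_1,\dots,a_k$ is to form the $n\times n$ matrix $\sum_{i,j}M_{ij}e_{a_i}e_{a_j}^\top$.

Let $K_n(\Gamma)$ consist of all nonnegative combinations of placements of members of $\Gamma$ and of the matrices $e_ie_i^\top$. The latter allow each agent a private convex cost. A *$\Gamma$-map* is a Lipschitz map on some $\mathcal X_n$ whose Jacobian lies almost everywhere in the closure of $K_n(\Gamma)$.

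This covers every condition of the form "the Jacobian lies in $C_n$", where the $C_n$ are closed convex cones that contain the nonnegative diagonal matrices and are preserved by placement. When $\Gamma$ is the set of all monotone matrices, the $\Gamma$-maps are the Lipschitz monotone maps. We call $\Gamma$ $\ell_p$-monotone, cooperative, symmetric or rational if all its members are.

The agents learn with the projected form of the algorithm in [11]. Each agent needs only its own coordinate of the feedback.

---
**Algorithm 1** Projected Online Monotone Descent

input: a learning rate $\eta>0$ and a point $x_1\in\mathcal X_n$

**for** $t=1,2,\dots$ **do** play $x_t$, receive $F_t(x_t)$, and set $x_{t+1}=\Pi(x_t-\eta F_t(x_t))$

---

Even monotone maps can make this algorithm cycle, so we allow an arbitrarily small regularizer and write $F^\mu(x)=F(x)+\mu x$.

**Theorem 1.** *For every language $\Gamma$, the following are equivalent.*

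**(a)** *$\Gamma$ is $\ell_p$-monotone for some $p\in[1,\infty]$.*

**(b)** *(Bilinear form.) For every $n$ there is a function $s:\mathbb R^n\to\mathbb R^n$ with $\langle v,s(v)\rangle>0$ for $v\ne0$, such that $\langle F(x)-F(u),s(x-u)\rangle\ge0$ for all $\Gamma$-maps $F$ on $\mathcal X_n$ and all $x,u$.*

**(c)** *(Uniqueness.) For every $\Gamma$-map $F$ and every $\mu>0$, the map $F^\mu$ has exactly one equilibrium.*

**(d)** *(Safe learning.) For every $\Gamma$-map $F$ and every $\mu>0$, there is a learning rate at which Algorithm 1, run on $F^\mu$, converges to the same point from every start.*

**(e)** *No matrix in any $K_n(\Gamma)$ has a negative real eigenvalue.*

*If $\Gamma$ is rational and (a) fails, then (e) fails for a combination with rational weights.*

We call such a language *safe*. The proof uses two lemmas, proved in the Appendix.

**Lemma 1.** *Let $\Gamma$ be $\ell_p$-monotone, and let $F$ be a $\Gamma$-map that is $L$-Lipschitz in $\ell_p$, with $L\ge\max\{1,\mu\}$ and $\mu>0$. For all $x,u$ there is an $\ell_p$-monotone matrix $A$ with $F(x)-F(u)=A(x-u)$. Moreover, there is $\eta_0\in(0,1)$ with $\log(1/\eta_0)=O_p(1+\log L+\log(L/\mu))$ such that, for $0<\eta\le\eta_0$, the map $\Phi(x)=\Pi(x-\eta F^\mu(x))$ is a $(1-\eta\mu/2)$-contraction in $\ell_p$.*

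**Lemma 2.** *Let $P_1,\dots,P_m$ be real polynomials with $\deg P_j\le D_j$. Suppose that*

- *for every $z>0$, some $P_j(z)$ is negative;*
- *some $P_j$ has a negative constant coefficient;*
- *some $P_j$ has a negative coefficient of $z^{D_j}$.*

*Then there are $N\ge\max_jD_j$ and polynomials $Q_j$, with nonnegative rational coefficients and $\deg Q_j\le N-D_j$, such that the coefficients of $1,z,\dots,z^N$ in $\sum_jQ_jP_j$ are all negative.*

Lemma 2 is a one-variable positivity principle of the kind studied by Einsiedler, Mouat and Tuncel [14].

*Proof of Theorem 1.* Assume (a). Lemma 1 and Banach's fixed point theorem give (c) and (d). For (b), take $s=\psi_p$ when $1<p<\infty$ and $s=\operatorname{sgn}$ when $p=1$. When $p=\infty$, take $s(v)=\operatorname{sgn}(v_i)e_i$ for an index $i$ maximizing $|v_i|$. In each case $\langle Av,s(v)\rangle\ge0$ for every $\ell_p$-monotone $A$, so (b) follows from Lemma 1.

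Next suppose that (e) fails, so $Jv=-\mu v$ with $J\in K_n(\Gamma)$, $\mu>0$ and $0\ne v\in\mathcal X_n$. Put $F(x)=Jx$. The pair $x=v$, $u=0$ violates (b). Both $0$ and $v$ are zeros of $F^\mu$, which violates (c) and (d). Hence each of (b), (c) and (d) implies (e).

It remains to show that (e) fails whenever (a) fails. Different exponents may be violated by different matrices and different vectors. We will assemble these violations into one network.

*Step 1: tests.* A *test* is a pair $(M,t)$, where $M\in\Gamma$ and $t$ is a vector with no zero entries. Its *profile* is

$$h(r)=\sum_i\operatorname{sgn}(t_i)\,|t_i|^r\,(Mt)_i,\qquad r\in\mathbb R .$$

Since $p=1$ fails, some $M\in\Gamma$ has a column $j$ with $M_{jj}<c:=\sum_{i\ne j}|M_{ij}|$. If $c=0$, then $e_j$ is an eigenvector of $M$ with a negative eigenvalue, and we are done. Otherwise put $t_j=1$. For $i\ne j$, put $t_i=\pm\xi$, with the sign chosen so that $t_iM_{ij}\le0$. The profile has the form $a+b\xi^r$, where $a\to M_{jj}$ and $b\to-c$ as $\xi\to0$. For all small $\xi\in(0,1)$ we have $b<0$ and $a+b<0$. Hence $h(r)<0$ for all $r\le0$. We call these *column tests*.

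Since $p=\infty$ fails, some $M\in\Gamma$ has a row $i$ with $M_{ii}<\sum_{j\ne i}|M_{ij}|$. Put $t_i=1$. For $j\ne i$, put $t_j=\pm\omega$ with $M_{ij}t_j\le0$, where $\omega<1$ is so close to $1$ that $(Mt)_i<0$. The profile is $(Mt)_i+b'\omega^r$ for a constant $b'$. Hence there is $R>0$ such that $h(r)<0$ for all $r\ge R$, and the same $R$ works for all nearby values of $\omega$. We call this the *row test*.

For each $r\in(0,R]$, the exponent $p=r+1$ fails, so some test has $h(r)<0$. Zero entries in a violating vector can be removed by continuity. A column test handles $r=0$. By compactness, there are finitely many tests such that at every $r\in[0,R]$ one of them has a negative profile. This remains true under small changes of their vectors.

*Step 2: polynomials.* Choose a rational $\rho>1$ close to $1$. In the row test and in the tests covering $[0,R]$, round each $|t_i|$ to the nearest integer power of $\rho$. All the properties above persist. Then add a column test in which $\xi$ is a power of $\rho$. Finally, rescale each test vector so that its smallest absolute entry is $1$. Rescaling does not change the sign of a profile.

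We now have tests $(M^j,t^j)$, $j=1,\dots,m$, with $|t^j_i|=\rho^{k_{ji}}$ for integers $k_{ji}$. Here $\min_ik_{ji}=0$, and we put $D_j=\max_ik_{ji}$. Define

$$P_j(z)=\sum_i\operatorname{sgn}(t^j_i)\,(M^jt^j)_i\,z^{k_{ji}} .$$

The profile of test $j$ is $P_j(\rho^r)$. So for every $z>0$, some $P_j(z)$ is negative. The added column test has a negative constant coefficient, because $b<0$. The row test has a negative coefficient of $z^{D_j}$, because $(Mt)_i<0$. Lemma 2 now supplies $N$ and $Q_j(z)=\sum_lQ_{jl}z^l$ with $Q_{jl}\ge0$ and

$$\sum_jQ_j(z)P_j(z)=\sum_{k=0}^NR_kz^k,\qquad R_0,\dots,R_N<0. \tag{2}$$

*Step 3: the network.* Let $\kappa$ be the largest size of a matrix $M^j$. Create one agent for each triple

$$(k,\sigma,c)\in\{0,\dots,N\}\times\{\pm1\}\times\mathbb Z/\kappa\mathbb Z,$$

and define a vector $v$ by $v_{(k,\sigma,c)}=\sigma\rho^k$.

For every test $j$, shift $l\in\{0,\dots,N-D_j\}$, sign $\tau\in\{\pm1\}$ and $c\in\mathbb Z/\kappa\mathbb Z$, place $M^j$ with weight $\rho^{-l}Q_{jl}$ on the tuple whose $i$-th member is

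$$\bigl(l+k_{ji},\ \tau\operatorname{sgn}(t^j_i),\ c+i\bigr).$$

The members are distinct because their last components differ. Let $J_0\in K_n(\Gamma)$ be the sum of these weighted placements.

The restriction of $v$ to this tuple is $\tau\rho^lt^j$. So the placement contributes $\tau Q_{jl}(M^jt^j)_i$ to $J_0v$ at its $i$-th member. Now fix an agent $(k,\sigma,c')$. Each triple $(j,l,i)$ with $l+k_{ji}=k$ reaches this agent for exactly one pair $(\tau,c)$, and that pair has $\tau=\sigma\operatorname{sgn}(t^j_i)$. By (2),

$$(J_0v)_{(k,\sigma,c')}=\sigma\sum_{l+k_{ji}=k}Q_{jl}\operatorname{sgn}(t^j_i)(M^jt^j)_i=\sigma R_k .$$

Put $\mu=\min_k|R_k|\rho^{-k}>0$. Add the nonnegative diagonal entry $|R_k|\rho^{-k}-\mu$ at every agent of level $k$. The resulting matrix $J\in K_n(\Gamma)$ satisfies $Jv=-\mu v$. If $\Gamma$ is rational, then so are all the weights. □

## 2.1 Discussion of Losses and Regret

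The proof explains where $p$ comes from. An interaction can be reused at any amplitude, and multiplying the amplitude by $\rho$ multiplies its polynomial by a positive multiple of $z$. The only obstruction to building an unstable network is a point $z$, possibly at an end of the half-line, where no test is negative. The point $z=\rho^{p-1}$ corresponds to $\ell_p$-monotonicity.

Condition (b) is the inequality on which OMO rests. For $1<p<\infty$, it gives the following notion of regret against a comparator $u$:

$$\mathit{regret}^{(p)}_t(u)=\int_0^1\bigl\langle F_t(u+\tau(x_t-u)),\ \psi_p(x_t-u)\bigr\rangle\,d\tau\ \le\ \langle F_t(x_t),\psi_p(x_t-u)\rangle. \tag{3}$$

To obtain the inequality, apply (b) to the points $x_t$ and $u+\tau(x_t-u)$, and use the homogeneity of $\psi_p$. At $p=2$, the integral is the straight-line regret of [11]. Thus properties other than monotonicity do reduce to a bilinear form, and Theorem 1 lists all of them within our framework.

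# 3 Derivation of No-Regret Algorithms

No new update rule is needed. Gradient descent is known to control regret against many potentials at once [1, 15], and the same telescoping argument applies to (3).

Let $1<p<\infty$ and $\alpha=\min\{p,2\}$, and suppose $\|F_t(x_t)\|_\infty\le G$. For $|b|\le2$ and $|h|\le1$ we have $|b+h|^p\le|b|^p+p\psi_p(b)h+C|h|^\alpha$, where $C$ depends only on $p$. Projection does not increase $|x_i-u_i|$. Summing over agents and rounds gives, for $\eta G\le1$,

$$\sum_{t=1}^T\mathit{regret}^{(p)}_t(u)\le\frac np\left(\frac{2^p}\eta+CG^\alpha\eta^{\alpha-1}T\right).$$

With $\eta=T^{-1/\alpha}/G$, the regret is $O_p(nGT^{1/\alpha})$, which is sublinear.

For every $p\in[1,\infty]$ the learners also track moving equilibria. Run Algorithm 1 on $F_t^\mu$, where the $F_t$ and $\eta$ satisfy the hypotheses of Lemma 1 with a common $L$. Let $x_t^*$ be the equilibrium of $F_t^\mu$. Summing the contraction inequality gives

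$$\sum_{t=1}^T\|x_t-x_t^*\|_p\le\frac2{\eta\mu}\Bigl(\|x_1-x_1^*\|_p+\sum_{t<T}\|x^*_{t+1}-x_t^*\|_p\Bigr).$$

## 3.1 Existence of Efficient Algorithms

Theorem 1 leaves open whether some other algorithm can still find equilibria for an unsafe language. We now settle this for affine systems.

Fix a finite rational language $\Gamma$. An instance of $\mathrm{EQ}(\Gamma)$ consists of a rational vector $q$ and a matrix $A\in K_n(\Gamma)$, given as a combination with rational weights. The task is to find an exact equilibrium of $Ax+q$.

**Theorem 2.** *Every finite rational language falls in exactly one of three cases.*

1. *$\Gamma$ is cooperative, or is $\ell_p$-monotone for some $p\in[1,\infty]$. Then $\mathrm{EQ}(\Gamma)$ is solvable in polynomial time.*
2. *Case 1 fails and $\Gamma$ is symmetric. Then $\mathrm{EQ}(\Gamma)$ is CLS-complete.*
3. *Case 1 fails and $\Gamma$ is not symmetric. Then $\mathrm{EQ}(\Gamma)$ is PPAD-complete. It is PPAD-hard even to find an $\varepsilon$-equilibrium, for a constant $\varepsilon=\varepsilon(\Gamma)>0$, on instances with bounded coefficients and bounded degree.*

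*For an $\ell_p$-monotone language, an $\varepsilon$-equilibrium of any $L$-Lipschitz $\Gamma$-map, possibly nonlinear, can be found with oracle access in time polynomial in $n$, $\log(2+L)$ and $\log(1/\varepsilon)$.*

In case 3, therefore, no efficient learning rule, centralized or not, always reaches an approximate equilibrium in polynomially many rounds, unless all of PPAD is tractable.

The algorithmic claims are proved in Appendix 6.3. For hardness, we use auxiliary agents to simulate interactions that $\Gamma$ does not contain.

A *gadget* for an $m\times m$ matrix $A$ is an affine map $(x,y)\mapsto(F(x,y),G(x,y))$ on $\mathcal X_m\times\mathcal X_k$, with linear part in $K_{m+k}(\Gamma)$, that has three properties:

- for every $x\in\mathcal X_m$, the map $G(x,\cdot)$ has exactly one equilibrium $y(x)$;
- $y(x)$ is affine in $x$;
- $F(x,y(x))=Ax$.

We call $A$ *realizable* if it has a gadget. When $\Gamma$ is rational, every gadget constructed below is rational.

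Members of $\Gamma$ and nonnegative diagonal matrices are realizable with $k=0$. Realizability is preserved by positive scaling and by placement. It is preserved by sums, using disjoint sets of auxiliary agents. We also have two elimination rules. Suppose that $\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}$ is realizable on agents $(x,z)$.

- **Freezing.** $A_{11}$ is realizable. Add a large positive constant to the marginal losses of $z$. This forces $z=-\mathbf 1$, and its effect on $x$ is a constant that we subtract.
- **Elimination.** Suppose that $A_{22}$ is a P-matrix and $z(x)=-A_{22}^{-1}A_{21}x$ lies in the cube whenever $x$ does. Then $A_{11}-A_{12}A_{22}^{-1}A_{21}$ is realizable. Indeed, $z(x)$ is an equilibrium response to $x$, and the P-matrix property makes it the only one.

In both rules, $z$ joins the auxiliary agents. The joint response is unique because the earlier auxiliary agents respond uniquely to $(x,z)$.

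**Lemma 3.** *If $\Gamma$ is not safe, the $1\times1$ matrix $(-1)$ is realizable. Hence so is every diagonal matrix.*

*Proof.* By Theorem 1, some $J\in K_n(\Gamma)$ has a negative eigenvalue. For a small rational $\delta>0$, the matrix $J+\delta I$ is then not a P-matrix. For a large rational $B$, the matrix $J+BI$ is one.

Lower the added diagonal entries continuously from $B$ to $\delta$, one at a time. Stop the first time a principal minor vanishes. Minors are affine in the entry being lowered, so the stopping point is rational if $J$ is. Let $A$ be a smallest singular principal submatrix at that point. All its proper principal minors are positive.

Take $u\ne0$ with $Au=0$, labeled and scaled so that $u_1=1=\|u\|_\infty$. Every added diagonal entry is still at least $\delta$, so $A-\delta e_1e_1^\top$ is realizable by freezing.

The block of this matrix on the agents other than $1$ is a P-matrix. Their response to $x_1$ is $(x_1u_i)_{i\ne1}$, which stays in the cube. Eliminating them leaves agent $1$ with marginal loss $x_1(Au)_1-\delta x_1=-\delta x_1$. If $A$ is $1\times1$, no elimination is needed. Rescaling gives $(-1)$. □

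**Lemma 4.** *Suppose that $\Gamma$ is neither safe nor cooperative. If $\Gamma$ is symmetric, both matrices $\pm(e_1e_2^\top+e_2e_1^\top)$ are realizable. Otherwise both matrices $\pm e_1e_2^\top$ are realizable.*

*Proof.* Let $S$ be the set of pairs $(b,c)$ for which $\begin{pmatrix}0&-b\\-c&0\end{pmatrix}$ is realizable, by a rational gadget if $\Gamma$ is rational. It is closed under sums, positive rational multiples and swapping coordinates. By freezing and Lemma 3, it contains $(-M_{ij},-M_{ji})$ for all $M\in\Gamma$ and $i\ne j$.

The set $S$ is also closed under coordinatewise products. Place $(b,c)$ on agents $(x_1,z)$ and $(b',c')$ on agents $(z,x_2)$. Give $z$ a diagonal entry $B>|c|+|b'|$. Its response $z=(cx_1+b'x_2)/B$ stays in $[-1,1]$. Eliminating $z$, and cancelling the resulting diagonal by Lemma 3, yields the pair $(bb',cc')/B$.

Since $\Gamma$ is not cooperative, $S$ contains a pair whose first coordinate is negative. If $\Gamma$ is symmetric, then $S$ contains $(-1,-1)$ and its square $(1,1)$, as required.

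If $\Gamma$ is not symmetric, $S$ contains some $(b,c)$ with $b\ne c$. We may assume $|b|>|c|$. Indeed, if $b=-c$, then $S$ contains $(1,-1)$, its square $(1,1)$, and their sum $(2,0)$.

The normalized even powers of $(b,c)$ tend to $(1,0)$. Their products with a pair whose first coordinate is negative, suitably scaled, tend to $(-1,0)$. By swapping, $S$ therefore contains points arbitrarily close to each of $(\pm1,0)$ and $(0,\pm1)$. Four such points generate the whole plane as a cone. So $(\pm1,0)$ are exact nonnegative combinations of members of $S$, with rational weights if those members are rational. □

*Proof of Theorem 2, cases 2 and 3.* Membership in CLS and in PPAD follows from (R3) and (R2).

Lemmas 3 and 4 give a fixed finite list of gadgets, depending only on $\Gamma$. Let $A$ be any rational $m\times m$ matrix, symmetric in case 2. It is a nonnegative combination of placements of the matrices that these gadgets realize, with weights $|A_{ij}|$. Assemble the corresponding gadgets and add $q$ to the original agents. This produces, in polynomial time, an instance of $\mathrm{EQ}(\Gamma)$. Its equilibria are exactly the points $(x,y(x))$ where $x$ is an equilibrium of $Ax+q$. Together with (R3), this proves case 2.

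For case 3, encode each mixed strategy in a game from (R2) by a number in $[-1,1]$. The marginal losses form an affine map $Ax+q$ with bounded degree and bounded coefficients. After scaling by a constant, $|A_{ij}|\le1$. An $\varepsilon$-equilibrium of this map is an $O(\varepsilon)$-Nash equilibrium.

It remains to check that the gadgets tolerate error. For each gadget on our list there is a constant $C$ such that, on the whole cube,

$$\|y-y(x)\|_\infty\le C\,\|y-\Pi(y-G(x,y))\|_\infty .$$

To see this, subdivide the cube into finitely many polytopes on which both norms are affine. The left side vanishes wherever the right side does, so it suffices to choose $C$ to work at the finitely many vertices.

Now consider an $\varepsilon$-equilibrium of the assembled instance, and a gadget of weight $w\in(0,1]$. By (1), its auxiliary agents are within $C\varepsilon/w$ of $y(x)$. Its contribution to the marginal losses of the original agents is therefore wrong by $O(\varepsilon)$. Each original agent belongs to a bounded number of gadgets. Hence $x$ is an $O(\varepsilon)$-equilibrium of $Ax+q$, and (R2) completes the proof. □

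# 4 Example

Consider a network of firms in which one firm's activity raises another's marginal cost, for instance by congesting a shared link. A designer offsets each unit of this externality with one unit of curvature in private costs. A share $\theta\in[0,1]$ is charged to the firm causing the externality, and the rest to the firm it affects. With the affected firm listed first, the interaction is

$$M_\theta=\begin{pmatrix}1-\theta&1\\0&\theta\end{pmatrix}.$$

This matrix is $\ell_p$-monotone exactly when $\theta=1/p$. For $p\in\{1,\infty\}$, this follows directly from the definition. For $1<p<\infty$ and $v=(a,b)$,

$$\langle M_\theta v,\psi_p(v)\rangle=(1-\theta)|a|^p+b\,\psi_p(a)+\theta|b|^p .$$

When $\theta=1/p$, this is nonnegative by Young's inequality. Conversely, at $v=(1,-\beta)$ with $\beta>0$ it equals $1-\theta-\beta+\theta\beta^p$. That function vanishes at $\beta=1$, so nonnegativity forces its derivative there, $p\theta-1$, to vanish.

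Any one sharing rule is therefore safe on every network, whatever the topology and weights. Only the even split makes the interaction monotone. In contrast, for any two distinct rational shares, Theorem 2 shows that $\mathrm{EQ}(\{M_\theta,M_{\theta'}\})$ is PPAD-complete. Likewise, $\mathrm{EQ}(\{M_{1/2},M\})$ is PPAD-complete for every rational matrix $M$ that is not monotone.

Let $\mathcal M_p$ be the language of all $\ell_p$-monotone matrices.

**Corollary 1.** *The maximal safe languages are exactly the $\mathcal M_p$ for $p\in[1,\infty]$, and these are all distinct. If $\Gamma$ strictly contains some $\mathcal M_p$, then for every Lipschitz map $H$ on $\mathcal X_m$ there is a $\Gamma$-map on $O(m)$ agents whose equilibria project bijectively onto those of $H$.*

*Proof.* By Theorem 1, every safe language lies in some $\mathcal M_p$. The matrix $M_{1/p}$ belongs to $\mathcal M_p$ and to no other $\mathcal M_{p'}$. So these languages are distinct and maximal, and any $\Gamma\supsetneq\mathcal M_p$ is unsafe.

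For a large constant $c$, the map $H(x)+cx$ is an $\mathcal M_p$-map. Attach to each agent a copy of the gadget of Lemma 3 with weight $c$. These gadgets cancel the term $cx$ exactly. □

# 5 Conclusion & Future Work

We classified the composable conditions on Jacobians under which online learners can safely run in parallel. The thesis of [11] holds in a strong sense, since monotonicity cannot be enlarged by even one interaction. It is nevertheless one of a one-parameter family of maximal conditions. Outside this family, affine equilibrium problems are tractable for cooperative languages and complete for CLS or PPAD for all others.

Our framework treats all coordinates as interchangeable. It would be useful to classify languages with several types of agent, or with vector actions that must be placed as blocks. Conditions that are not preserved by sums, such as pseudo-monotonicity, also lie outside the framework. Finally, our algorithm for cooperative languages covers only affine maps.

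# 6 Appendix

## 6.1 Proof of Lemma 1

The $\ell_p$-monotone matrices form closed convex cones that are preserved by placement and contain $e_ie_i^\top$. So almost every Jacobian of $F$ is $\ell_p$-monotone, with operator norm at most $L$. Such matrices form a compact convex set. Averaging the Jacobian along a segment gives $F(x)-F(u)=A(x-u)$ with $A$ in this set, for almost all pairs $(x,u)$. Continuity and compactness extend this to all pairs.

The projection $\Pi$ is nonexpansive in every $\ell_p$ norm. It therefore suffices to bound the operator norm of $I-\eta(A+\mu I)$. Take $\eta\le1/(2L)$.

If $p=1$, this matrix has a nonnegative diagonal, and its absolute column sums are at most $1-\eta\mu$. If $p=\infty$, the same holds for its rows.

Now let $1<p<\infty$ and $\alpha=\min\{p,2\}$. For $\|v\|_p=1$ and $\|h\|_p\le1$, we have the standard smoothness inequality

$$\|v+h\|_p^p\le1+p\langle h,\psi_p(v)\rangle+C_p\|h\|_p^\alpha .$$

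For $p\le2$ it follows from Hölder continuity of $\psi_p$. For $p\ge2$ it follows from Taylor's theorem and Hölder's inequality. Taking $h=-\eta(A+\mu I)v$ gives

$$\|v+h\|_p^p\le1-p\eta\mu+C_p(2\eta L)^\alpha\le1-\frac{p\eta\mu}2\le\Bigl(1-\frac{\eta\mu}2\Bigr)^p,$$

provided that $\eta^{\alpha-1}\le p\mu/(2C_p(2L)^\alpha)$. The two restrictions on $\eta$ define $\eta_0$. □

## 6.2 Proof of Lemma 2

Homogenize by setting $\tilde P_j(a,b)=b^{D_j}P_j(a/b)$. The three hypotheses say that at every point of the closed segment $\Delta=\{a,b\ge0,\ a+b=1\}$, some $\tilde P_j$ is negative.

Put $g_j=\max\{-\tilde P_j,0\}$. These functions are continuous and nonnegative, and $\sum_jg_j\tilde P_j=-\sum_jg_j^2<0$ on $\Delta$. By Bernstein approximation, each $g_j$ is a uniform limit on $\Delta$ of homogeneous polynomials with nonnegative rational coefficients. So we can choose such polynomials $\tilde Q_j$ with $\sum_j\tilde Q_j\tilde P_j<0$ on $\Delta$.

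Multiply each $\tilde Q_j$ by a power of $a+b$ so that all the summands have the same degree. This changes nothing on $\Delta$. By (R4), multiplying by a further common power of $a+b$ makes every coefficient of the sum negative. Let $N$ be the resulting degree, and set $Q_j(z)=\tilde Q_j(z,1)$. □

## 6.3 Algorithms for Theorem 2

**The $\ell_p$-monotone case.** Let $0<\varepsilon\le1$. Set $\mu=\varepsilon/2$ and take $\Phi$ from Lemma 1, with $\eta$ a power of two having polynomially many bits. By (R1), we can find $x$ with $\|x-\Phi(x)\|_\infty\le\eta\varepsilon/2$ in polynomial time. By (1), $x$ is an $\varepsilon/2$-equilibrium of $F^\mu$. It is therefore an $\varepsilon$-equilibrium of $F$. This argument does not require $F$ to be affine.

When $F$ is rational and affine, we round $x$ to an exact equilibrium. Record, for each $i$, whether $x_i-F_i(x)$ lies in $(-\infty,-1]$, $[-1,1]$ or $[1,\infty)$. The points $u$ of the cube satisfying the same conditions form a polytope, on which $u-\Pi(u-F(u))$ is affine. Minimizing its $\ell_\infty$ norm is a linear program of size polynomial in the input, independently of $\varepsilon$. The optimum is therefore either zero or at least $2^{-\mathrm{poly}}$. Choosing $\varepsilon$ below this threshold forces the optimum to be zero.

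**The cooperative case.** We adapt the least-element method of Chandrasekaran [3]. For a set $U$ of agents, let

$$P(U)=\{x\in\mathcal X_n:\ x_i=1\text{ for }i\in U,\quad F_i(x)\ge0\text{ for }i\notin U\}.$$

Start with $U$ containing all agents, so that $P(U)$ is nonempty. Minimize $\sum_ix_i$ over $P(U)$ by linear programming.

At the minimizer, every $i\notin U$ has $x_i=-1$ or $F_i(x)=0$. Otherwise we could lower $x_i$ slightly, which does not decrease any other $F_j$. So every agent outside $U$ is in equilibrium.

If $F_i(x)\le0$ for all $i\in U$, then $x$ is an equilibrium. Otherwise remove from $U$ an agent with $F_i(x)>0$ and repeat. The current point remains feasible, so the procedure ends after at most $n+1$ linear programs. □
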